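# A SHORT PROOF OF EXISTENCE AND OPTIMALITY CONDITIONS FOR A CONTROL PROBLEM WITH NONLOCAL RADIATION INTERFACE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Philip, and Tröltzsch proved the existence of optimal controls and first order necessary conditions for a stationary conductive-radiative heat equation with box-constrained heat sources. We give a short, self-contained proof of these results in the same three-dimensional setting. One logarithmic estimate yields the uniqueness of the state, the minimum principle, and the injectivity of the linearized operator. The inverse function theorem and an $L^\infty$-bound then provide both the existence of the state and its differentiability with respect to the control. The optimality conditions are obtained whenever the total heat input is positive, without any assumption on eigenvalues.

**Key words.** Optimal control, nonlocal radiation, comparison principle, continuity method

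**AMS subject classifications.** 49K20, 35J65, 49J20, 35B51

## 1. Introduction

In the sublimation growth of silicon carbide, the quality of the crystal depends on the temperature gradient in a gas-filled cavity $\Omega_g$, enclosed by an opaque crucible $\Omega_s$. The points of the cavity wall $\Gamma_r$ exchange heat by radiation, and the outer wall $\Gamma_0$ radiates into surroundings of temperature $y_0$. To steer the gradient of the temperature $y$ towards a target $z$ by means of a heat source $u$, Meyer, Philip, and Tröltzsch [9] studied the problem

$$
\text{(P)}\qquad
\begin{aligned}
\text{minimize}\quad &J(y,u):=\frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\nu2\int_{\Omega_s}u^2\,dx\\
\text{subject to}\quad &-\operatorname{div}(\kappa_s\nabla y)=u &&\text{in }\Omega_s,\\
&-\operatorname{div}(\kappa_g\nabla y)=0 &&\text{in }\Omega_g,\\
&\kappa_g(\partial_{n_r}y)_g-\kappa_s(\partial_{n_r}y)_s=G(\sigma|y|^3y)&&\text{on }\Gamma_r,\\
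&\kappa_s\,\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&&\text{on }\Gamma_0,\\
&u_a\le u\le u_b&&\text{a.e. in }\Omega_s.
\end{aligned}
$$

The unit normals $n_r$ and $n_0$ point out of $\Omega_s$. The difficulty lies in the nonlocal operator $G$, defined in Section 3.1, which makes the state equation nonmonotone.

The main result of [9] assumes $y_0\in L^{16}(\Gamma_0)$ and $y_0\ge\vartheta>0$, and it has two parts. First, (P) has a solution with bounded state [9, Theorem 5.2]. Second, if $1$ is not an eigenvalue of two auxiliary operators, then the control-to-state operator is Fréchet differentiable, the adjoint equation is uniquely solvable, and optimal controls satisfy a projection formula [9, Theorems 7.1 and 7.2, (7.8)]. We recover the first part in Theorem 6.1, for every $y_0\in L^{16}(\Gamma_0)$. We recover the second in Theorems 7.1 and 7.2, which apply as soon as, in addition, $y_0\not\equiv0$. The $L^\infty$-estimate and the minimum principle of [9] are contained in Theorem 5.3.

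In [9], the solvability of the state equation is taken from Laitinen and Tiihonen [7]. There, existence rests on Brezis' theorem for coercive pseudomonotone operators, and uniqueness on a comparison principle (cf. Křížek and Liu [5] for nonlinear heat conduction). The minimum principle, the linearized equation, and the adjoint equation each receive a further argument in [9]. State constraints were added by Meyer and Yousept [10], and Birgelis [1] proved smooth dependence on the control for a related model. The closest later work is that of Druet, Klein, Sprekels, Tröltzsch, and Yousept [3], who establish unique solvability of the linearized equation for a more general model with induction heating. We therefore do not claim the removal of the eigenvalue conditions as new.

Our contribution is the simpler proof. A single linear comparison lemma, proved with one test function, covers nonlinear uniqueness, the minimum principle, and linearized uniqueness. Moreover, the existence of the state needs no theory of its own. Local invertibility is required for the optimality conditions in any case, and weak closedness is required for the existence of an optimal control. Together, these two properties already imply solvability. Pseudomonotonicity, coercivity of the nonlinear operator, and the inequality $\int_{\Gamma_r}G(|y|^3y)\,y\,ds\ge0$, which [9] imports from earlier work, all drop out.

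The individual devices are classical. The test function in Lemma 3.3 is Trudinger's [13], see also [4, Theorem 10.7], and related logarithmic estimates were used for convection terms by Droniou [2]. Lemma 3.4 is Stampacchia's truncation method [11], also employed in [9], with the iteration replaced by the differential inequality of Ladyzhenskaya and Ural'tseva [6, Chapter 2, §5]. The structure of $G$ is known from [7, 12], and inequality (3.3) is an $L^1$-accretivity property of the kind used in radiative transfer by Mercier [8]. All of these are proved below. We take for granted only textbook material: basic facts on Sobolev and Banach spaces, the area formula, the Lax–Milgram lemma, the Fredholm alternative, and the inverse function theorem.

Section 2 fixes the assumptions, and Section 3 contains three auxiliary lemmas. The linearized equation is treated in Section 4 and is used in Section 5 to solve the semilinear one. Sections 6 and 7 draw the conclusions for (P).

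## 2. The mathematical setting

We work under the standing assumptions of [9], to which we add the integrability of $y_0$ required in its main results.

**(A1)** $\Omega$ and $\Omega_g$ are bounded Lipschitz domains in $\mathbb R^3$ with $\overline\Omega_g\subset\Omega$. We set $\Omega_s=\Omega\setminus\overline\Omega_g$, $\Gamma_0=\partial\Omega$, and $\Gamma_r=\partial\Omega_g$. (The simple connectedness and piecewise smoothness assumed in [9] will not be used.)

**(A2)** The constant $\sigma$ is positive. The conductivity $\kappa\in L^\infty(\Omega)$, equal to $\kappa_s$ in $\Omega_s$ and to $\kappa_g$ in $\Omega_g$, satisfies $\kappa\ge\kappa_{\min}>0$. The emissivity is measurable with $0<\varepsilon_{\min}\le\varepsilon\le1$ on $\Gamma_r\cup\Gamma_0$.

**(A3)** We have $\nu>0$, $z\in L^2(\Omega_g)^3$, $y_0\in L^{16}(\Gamma_0)$, and $u_a,u_b\in L^\infty(\Omega_s)$ with $0\le u_a\le u_b$.

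**Notation.** We write $\Gamma=\Gamma_r\cup\Gamma_0$, $H^1=H^1(\Omega)$, $V^\infty=H^1\cap L^\infty(\Omega)$, $t^+=\max\{t,0\}$, and $\Phi(t)=|t|^3t$. The admissible set is $U_{ad}=\{u\in L^2(\Omega_s)\mid u_a\le u\le u_b\}$. The generic constant $c$ depends only on the quantities in (A1) and (A2). The operator $A:H^1\to(H^1)^*$ is given by

$$\langle Ay,v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx .$$

Functions in $H^1$ and their traces on $\Gamma$ carry the same name. The natural maps from $H^1$ to $L^6(\Omega)$ and $L^4(\Gamma)$ are continuous, and those to $L^2(\Omega)$ and $L^2(\Gamma)$ are compact. Taking traces commutes with composition by Lipschitz functions, so pointwise bounds in $\Omega$ pass to $\Gamma$. If $0\le\beta\in L^\infty(\Gamma_0)$ and $\beta\not\equiv0$, the generalized Friedrichs inequality provides $\alpha>0$ with

$$\alpha\|v\|_{H^1}^2\le\langle Av,v\rangle+\int_{\Gamma_0}\beta v^2\,ds\qquad\forall v\in H^1. \tag{2.1}$$

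Right-hand sides $f=(f_\Omega,f_\Gamma)$ are taken from $Z=L^2(\Omega)\times L^4(\Gamma)$. This space is continuously and injectively embedded in $(H^1)^*$ by

$$\langle f,v\rangle=\int_\Omega f_\Omega v\,dx+\int_\Gamma f_\Gamma v\,ds .$$

A function given on a part of $\Omega$ or of $\Gamma$ is regarded as such a pair through extension by zero.

## 3. Auxiliary results

We first reduce the radiation operator to two identities and one inequality. The comparison lemma and a criterion for boundedness follow.

### 3.1. The nonlocal radiation operator

**Definition 3.1.** For $x,\xi\in\Gamma_r$, let $\Xi(x,\xi)=1$ if $\xi$ is visible from $x$, that is, if the segment joining them avoids $\Omega_s$. Otherwise, let $\Xi(x,\xi)=0$. We set

$$\omega(x,\xi)=\Xi(x,\xi)\,\frac{[n_r(\xi)\cdot(x-\xi)]\,[n_r(x)\cdot(\xi-x)]}{\pi|\xi-x|^4},\qquad (Kh)(x)=\int_{\Gamma_r}\omega(x,\xi)h(\xi)\,ds_\xi,$$

and

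$$G=(I-K)\big(I-(1-\varepsilon)K\big)^{-1}\varepsilon. \tag{3.1}$$

**Lemma 3.2.** *The operator $G$ is well defined and bounded on $L^q(\Gamma_r)$ for $1\le q\le\infty$. For all $h\in L^1(\Gamma_r)$ and all measurable $\theta:\Gamma_r\to[0,1]$,*

$$G1=0,\qquad\int_{\Gamma_r}Gh\,ds=0, \tag{3.2}$$

$$\int_{\Gamma_r}\theta\,Gh\,ds\ \ge\ \int_{\Gamma_r}(\theta h-h^+)\,ds. \tag{3.3}$$

*Proof.* The kernel $\omega$ is symmetric and a.e. nonnegative. We recall why $K1=1$. Fix a point $x$ at which $\Gamma_r$ has a tangent plane. The map $\xi\mapsto(\xi-x)/|\xi-x|$ from $\Gamma_r\setminus\{x\}$ to the unit sphere has Jacobian $|n_r(\xi)\cdot(x-\xi)|/|\xi-x|^3$. By the area formula, almost every ray from $x$ meets $\Gamma_r\setminus\{x\}$ only transversally. If its direction $e$ satisfies $e\cdot n_r(x)>0$, such a ray starts in $\Omega_g$ and carries exactly one visible point, namely its first intersection with $\Gamma_r$. The area formula thus gives

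$$(K1)(x)=\frac1\pi\int_{|e|=1}(e\cdot n_r(x))^+\,de=1 .$$

By symmetry, $K$ preserves integrals, and by Jensen's inequality it has norm at most $1$ on each $L^q(\Gamma_r)$. Hence

$$E:=\big(I-(1-\varepsilon)K\big)^{-1}\varepsilon=\sum_{n\ge0}\big((1-\varepsilon)K\big)^n\varepsilon$$

is bounded and order preserving. Also $E1=1$, because $(I-(1-\varepsilon)K)1=\varepsilon$. Now $G=(I-K)E$ yields (3.2).

From $E=\varepsilon I+(1-\varepsilon)KE$, we see that $H:=I-G=(1-\varepsilon)I+\varepsilon KE$ is order preserving. It preserves integrals by (3.2). Therefore

$$\int_{\Gamma_r}\theta\,Hh\,ds\le\int_{\Gamma_r}H(h^+)\,ds=\int_{\Gamma_r}h^+\,ds,$$

which is (3.3). ∎

We collect both radiation terms in one operator $R$, bounded on every $L^q(\Gamma)$:

$$Rh=\sigma\,G(h|_{\Gamma_r})\quad\text{on }\Gamma_r,\qquad Rh=\varepsilon\sigma h\quad\text{on }\Gamma_0 .$$

### 3.2. Comparison for a linear equation

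The next lemma is the core of the paper. Its coefficient $b$ will be a derivative of $\Phi$ in Section 4 and a difference quotient of $\Phi$ in Section 5.

**Lemma 3.3.** *Let $0\le b\in L^1(\Gamma)$ with $b\not\equiv0$ on $\Gamma_0$. Suppose that $w\in H^1$ satisfies $bw\in L^1(\Gamma)$ and*

$$\langle Aw,v\rangle+\int_\Gamma R(bw)\,v\,ds\le0\qquad\text{for all }v\in V^\infty,\ v\ge0. \tag{3.4}$$

*Then $w\le0$ a.e. in $\Omega$.*

*Proof.* For $\delta>0$, put

$$\theta=\frac{w^+}{w^++\delta}\in V^\infty,\qquad \ell_\delta=\log\Big(1+\frac{w^+}{\delta}\Big)\in H^1 .$$

We insert $v=\theta$ in (3.4). In $\Omega$, the chain rule gives $\nabla w\cdot\nabla\theta=\delta|\nabla\ell_\delta|^2$. On $\Gamma_0$, we have $w\theta\ge\delta\ell_\delta^2$. Indeed, with $t=w^+/\delta$, this is the Cauchy–Schwarz inequality $\big(\int_0^t\frac{dr}{1+r}\big)^2\le\frac{t^2}{1+t}$. On $\Gamma_r$, inequality (3.3) and $w^+(1-\theta)\le\delta$ give

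$$\int_{\Gamma_r}\theta\,G(bw)\,ds\ge-\int_{\Gamma_r}b\,w^+(1-\theta)\,ds\ge-\delta\int_{\Gamma_r}b\,ds .$$

After division by $\delta$, we arrive at

$$\langle A\ell_\delta,\ell_\delta\rangle+\int_{\Gamma_0}\varepsilon\sigma b\,\ell_\delta^2\,ds\le\sigma\int_{\Gamma_r}b\,ds .$$

By (2.1) with $\beta=\min\{\varepsilon\sigma b,1\}$, the functions $\ell_\delta$ are bounded in $L^2(\Omega)$, uniformly in $\delta$. As $\delta\downarrow0$, they increase to $+\infty$ on $\{w>0\}$. This set therefore has measure zero. ∎

### 3.3. A criterion for boundedness

**Lemma 3.4.** *Let $y\in H^1$, $f\in Z$, $\alpha>0$, and $k_0\ge0$. If the functions $\varphi_k=(y-k)^+$ satisfy*

$$\alpha\|\varphi_k\|_{H^1}^2\le\langle f,\varphi_k\rangle\qquad\text{for all }k\ge k_0, \tag{3.5}$$

*then $y\le k_0+c\,\|f\|_Z/\alpha$ a.e. in $\Omega$ and on $\Gamma$.*

*Proof.* Let $\mu$ be the sum of the volume measure on $\Omega$ and the surface measure on $\Gamma$. Define

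$$\psi(k)=\mu(\{y>k\}),\qquad m(k)=\int\varphi_k\,d\mu=\int_k^\infty\psi(t)\,dt .$$

Since $\mu$ is finite, Hölder's inequality gives

$$
\begin{aligned}
\langle f,\varphi_k\rangle&\le\|f_\Omega\|_{L^2(\Omega)}\|\varphi_k\|_{L^6(\Omega)}\,\psi(k)^{1/3}+\|f_\Gamma\|_{L^4(\Gamma)}\|\varphi_k\|_{L^4(\Gamma)}\,\psi(k)^{1/2}\\
&\le c\,\|f\|_Z\|\varphi_k\|_{H^1}\,\psi(k)^{1/3}.
\end{aligned}
$$

With (3.5) and $M=c\,\|f\|_Z/\alpha$, it follows that

$$m(k)\le\|\varphi_k\|_{L^4(\mu)}\,\psi(k)^{3/4}\le M\psi(k)^{13/12}\qquad\text{for }k\ge k_0.$$

Suppose that $m(k)>0$ for some $k>k_0$. As $m'=-\psi$, the last estimate shows $-13\,(m^{1/13})'\ge M^{-12/13}$ a.e. on $[k_0,k]$. Integration yields

$$k-k_0\le13\,M^{12/13}m(k_0)^{1/13}\le13\,M\,\mu(\overline\Omega)^{1/12}.$$

Hence $m(k)=0$ for all $k$ beyond this bound. ∎

## 4. The linearized equation

We use the Banach space

$$X=\{y\in V^\infty\mid Ay\in Z\},\qquad\|y\|_X=\|y\|_{H^1}+\|y\|_{L^\infty(\Omega)}+\|Ay\|_Z .$$

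The left-hand side of the state equation defines the odd map

$$F:X\to Z,\qquad F(y)=Ay+R\,\Phi(y).$$

Since $\Phi\in C^2(\mathbb R)$, its superposition operator is continuously differentiable on $L^\infty(\Gamma)$. So $F$ is of class $C^1$, and $F'(y)$ is the restriction to $X$ of

$$L_y:H^1\to(H^1)^*,\qquad L_yw=Aw+R(4|y|^3w).$$

**Theorem 4.1.** *Let $y\in V^\infty$ with $y\not\equiv0$ on $\Gamma_0$. Then $L_y$ is an isomorphism from $H^1$ onto $(H^1)^*$, and also from $X$ onto $Z$.*

*Proof.* If $L_yw=0$, Lemma 3.3 with $b=4|y|^3$ applies to $w$ and to $-w$, so $w=0$. Furthermore, $L_y$ is a compact perturbation of the coercive operator $w\mapsto Aw+(w,0)$. The Lax–Milgram lemma and the Fredholm alternative give the first assertion.

Now let $w\in H^1$ and $L_yw\in Z$. Since $w\in L^4(\Gamma)$, we have $Aw\in Z$, and thus $f:=Aw+(w,0)\in Z$. For $k\ge0$,

$$\min\{\kappa_{\min},1\}\,\|(w-k)^+\|_{H^1}^2\le\langle f,(w-k)^+\rangle .$$

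By Lemma 3.4, $w$ is bounded above. The same holds for $-w$, and so $w\in X$. Thus $L_y:X\to Z$ is a continuous linear bijection, and hence an isomorphism. ∎

## 5. The semilinear equation

For $u\in L^2(\Omega_s)$, let $f_u=(u,\varepsilon\sigma y_0^4)\in Z$. As in [9], set $V=\{v\in H^1\mid v|_\Gamma\in L^5(\Gamma)\}$. A *weak solution* of the state equation is a function $y\in V$ with

$$\langle Ay,v\rangle+\int_\Gamma R\Phi(y)\,v\,ds=\langle f_u,v\rangle\qquad\forall v\in V. \tag{5.1}$$

Since $V^\infty\subset V\subset H^1$, every $y\in X$ with $F(y)=f_u$ is a weak solution.

**Lemma 5.1.** *Let $y_1,y_2\in V$ satisfy*

$$\langle A(y_1-y_2),v\rangle+\int_\Gamma R\big(\Phi(y_1)-\Phi(y_2)\big)v\,ds\le0\qquad\text{for all }v\in V^\infty,\ v\ge0 .$$

*Then $y_1\le y_2$. In particular, $F$ is injective, and (5.1) has at most one solution.*

*Proof.* Put $w=y_1-y_2$. On $\Gamma$, let $b=(\Phi(y_1)-\Phi(y_2))/w$ where $w\ne0$, and $b=1$ elsewhere. Then $0<b\le1+4|y_1|^3+4|y_2|^3$, so $b$ is integrable, as is $bw=\Phi(y_1)-\Phi(y_2)$. Lemma 3.3 applies. ∎

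The following lemma serves for the existence of both the state and the optimal control.

**Lemma 5.2.**

(i) *Every $y\in X$ satisfies $\|y\|_{L^\infty(\Omega)}\le1+c\,\|F(y)\|_Z$.*

(ii) *If $y_n\in X$ and $F(y_n)\rightharpoonup f$ in $Z$, then a subsequence of $(y_n)$ converges weakly in $H^1$ to some $y\in X$ with $F(y)=f$.*

*Proof.* (i) For $t\in\mathbb R$, use (3.3) with $h=\Phi(y)-\Phi(t)$ and $\theta=\mathbf 1_{\{y>t\}}$. Since $\theta h=h^+$ and $G1=0$, we get

$$\int_{\Gamma_r}\mathbf 1_{\{y>t\}}\,G\Phi(y)\,ds\ge0 .$$

Integration over $t>k$ gives $\int_{\Gamma_r}\varphi_k\,G\Phi(y)\,ds\ge0$ for $\varphi_k=(y-k)^+$. If $k\ge1$, then also $\Phi(y)\varphi_k\ge\varphi_k^2$, and consequently

$$\langle F(y),\varphi_k\rangle\ge\langle A\varphi_k,\varphi_k\rangle+\int_{\Gamma_0}\varepsilon\sigma\varphi_k^2\,ds .$$

By (2.1) and Lemma 3.4, $y\le1+c\,\|F(y)\|_Z$. As $F$ is odd, $-y$ obeys the same bound.

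(ii) By (i), $|y_n|\le C$ with $C$ independent of $n$. Thus $Ay_n=F(y_n)-R\Phi(y_n)$ is bounded in $Z$. The estimate $\langle Ay_n,y_n\rangle\le c\,C\|Ay_n\|_Z$ then shows that $(y_n)$ is bounded in $H^1$. A subsequence converges weakly in $H^1$ and strongly in $L^2(\Gamma)$ to some $y$ with $|y|\le C$. Since $\Phi$ is Lipschitz on $[-C,C]$, we have $R\Phi(y_n)\to R\Phi(y)$ in $L^2(\Gamma)$. In the limit, $Ay=f-R\Phi(y)\in Z$. ∎

Solvability now follows by the classical continuity method.

**Theorem 5.3.** *The map $F:X\to Z$ is bijective, and $F^{-1}$ is of class $C^1$ on the open half-space $Z_+=\{f\in Z\mid\langle f,1\rangle>0\}$. For every $u\in L^2(\Omega_s)$, the function $y=S(u):=F^{-1}(f_u)$ is the unique weak solution of the state equation, and*

$$\|y\|_{L^\infty(\Omega)}+\|y\|_{L^\infty(\Gamma)}\le c\,\big(1+\|u\|_{L^2(\Omega_s)}+\|y_0\|_{L^{16}(\Gamma_0)}^4\big). \tag{5.2}$$

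*If $u\ge0$ and $y_0\ge\vartheta$ for a constant $\vartheta\ge0$, then $y\ge\vartheta$ a.e. in $\Omega$ and on $\Gamma$.*

*Proof.* By (3.2), every $y\in X$ satisfies the energy balance

$$\langle F(y),1\rangle=\int_{\Gamma_0}\varepsilon\sigma\,\Phi(y)\,ds .$$

Hence $F(y)\in Z_+$ implies $y\not\equiv0$ on $\Gamma_0$. By Theorem 4.1 and the inverse function theorem, $F$ is a local $C^1$-diffeomorphism at each such $y$. So $F(X)\cap Z_+$ is open. This set contains $F(1)$, and it is closed in $Z_+$, because $F(X)$ is closed in $Z$ by Lemma 5.2(ii). Since $Z_+$ is connected, $Z_+\subset F(X)$.

The set $F(X)$ is closed and symmetric about the origin, and $Z_+\cup(-Z_+)$ is dense in $Z$. Thus $F(X)=Z$. Lemma 5.1 gives the injectivity of $F$ and the uniqueness of weak solutions. In particular, $F^{-1}$ agrees on $Z_+$ with the local $C^1$-inverses.

Estimate (5.2) follows from Lemma 5.2(i). Finally, $G1=0$ gives $f_u-F(\vartheta)=\big(u,\varepsilon\sigma(y_0^4-\vartheta^4)\big)$, which is nonnegative under the stated assumptions. Lemma 5.1 with $y_1=\vartheta$ and $y_2=y$ yields the lower bound. ∎

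## 6. Existence of an optimal solution

By Theorem 5.3, problem (P) amounts to minimizing $j(u)=J(S(u),u)$ over $U_{ad}$.

**Theorem 6.1.** *Under (A1)–(A3), problem (P) has a solution $(\bar u,\bar y)\in L^\infty(\Omega_s)\times V^\infty$.*

*Proof.* The set $U_{ad}$ is nonempty, bounded, closed, and convex in $L^2(\Omega_s)$. So there is a minimizing sequence with $u_n\rightharpoonup\bar u\in U_{ad}$. Then $f_{u_n}\rightharpoonup f_{\bar u}$ in $Z$. By Lemma 5.2(ii), a subsequence satisfies $S(u_n)\rightharpoonup S(\bar u)=:\bar y$ in $H^1$. The functional $J$ is convex and continuous on $H^1\times L^2(\Omega_s)$, and therefore $j(\bar u)\le\liminf j(u_n)=\inf_{U_{ad}}j$. ∎

## 7. First order necessary optimality conditions

In this section, we consider controls whose total heat input is positive:

$$\langle f_{\bar u},1\rangle=\int_{\Omega_s}\bar u\,dx+\int_{\Gamma_0}\varepsilon\sigma y_0^4\,ds>0. \tag{7.1}$$

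Since $u_a\ge0$, this holds for *every* $\bar u\in U_{ad}$ if $y_0\not\equiv0$. In particular, it is automatic under the hypothesis $y_0\ge\vartheta>0$ of [9].

### 7.1. Differentiability of the control-to-state operator

**Theorem 7.1.** *Assume (A1)–(A3), let $\bar u\in L^2(\Omega_s)$ satisfy (7.1), and put $\bar y=S(\bar u)$. Then $S:L^2(\Omega_s)\to V^\infty$ is continuously Fréchet differentiable near $\bar u$. For $h\in L^2(\Omega_s)$, the function $w=S'(\bar u)h$ is the unique solution in $H^1$ of*

$$\int_\Omega\kappa\nabla w\cdot\nabla v\,dx+4\int_{\Gamma_r}G(\sigma|\bar y|^3w)\,v\,ds+4\int_{\Gamma_0}\varepsilon\sigma|\bar y|^3wv\,ds=\int_{\Omega_s}hv\,dx\qquad\forall v\in H^1. \tag{7.2}$$

*Proof.* The map $u\mapsto f_u$ is affine and continuous, and $f_{\bar u}\in Z_+$. By Theorem 5.3, $S$ is of class $C^1$ near $\bar u$, with values in $X\hookrightarrow V^\infty$. Differentiating $F(S(u))=f_u$ gives $L_{\bar y}w=(h,0)$, which is (7.2). The energy balance shows $\bar y\not\equiv0$ on $\Gamma_0$, so uniqueness follows from Theorem 4.1. ∎

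### 7.2. The adjoint equation

Let $G^*$ denote the adjoint of $G$ in $L^2(\Gamma_r)$.

**Theorem 7.2.** *Under the assumptions of Theorem 7.1, for every $g\in(H^1)^*$ there is exactly one $p\in H^1$ with*

$$\int_\Omega\kappa\nabla p\cdot\nabla v\,dx+4\int_{\Gamma_r}\sigma|\bar y|^3(G^*p)\,v\,ds+4\int_{\Gamma_0}\varepsilon\sigma|\bar y|^3pv\,ds=\langle g,v\rangle\qquad\forall v\in H^1. \tag{7.3}$$

*Suppose, in addition, that $\bar u$ is locally optimal for (P), and let $p$ be the solution for $\langle g,v\rangle=\int_{\Omega_g}(\nabla\bar y-z)\cdot\nabla v\,dx$. Then*

$$\int_{\Omega_s}(p+\nu\bar u)(u-\bar u)\,dx\ge0\qquad\forall u\in U_{ad}, \tag{7.4}$$

*and*

$$\bar u(x)=\min\Big\{u_b(x),\,\max\Big\{u_a(x),-\frac{p(x)}{\nu}\Big\}\Big\}\qquad\text{a.e. in }\Omega_s. \tag{7.5}$$

*Proof.* The left-hand side of (7.3) equals $\langle L_{\bar y}v,p\rangle$, so (7.3) reads $L_{\bar y}^*p=g$. By Theorem 4.1, $L_{\bar y}:H^1\to(H^1)^*$ is an isomorphism, and hence so is its adjoint.

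For $u\in U_{ad}$, put $h=u-\bar u$ and $w=S'(\bar u)h$. With the particular choice of $g$, equations (7.3) and (7.2) give

$$\langle g,w\rangle=\langle L_{\bar y}w,p\rangle=\int_{\Omega_s}hp\,dx .$$

Since $U_{ad}$ is convex, local optimality implies

$$0\le j'(\bar u)h=\langle g,w\rangle+\nu\int_{\Omega_s}\bar uh\,dx=\int_{\Omega_s}(p+\nu\bar u)\,h\,dx .$$

This is (7.4). It says that $\bar u$ is the $L^2(\Omega_s)$-projection of $-p/\nu$ onto $U_{ad}$. The right-hand side of (7.5) is admissible and minimizes the distance to $-p/\nu$ pointwise, so it equals this projection. ∎
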